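\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Corollary]{cor}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Definition,style=definition]{dfn}
\declaretheorem[name=Example,style=definition]{exa}

\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\pl}{\preccurlyeq}
\newcommand{\D}{\mathcal{D}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\NLI}{$(\mathrm{NLI}_{\preccurlyeq})$}
\newcommand{\DP}{$(\mathrm{C}^{\ast}_{\preccurlyeq})$}
\newcommand{\Ch}{$(\mathrm{C}^{\div}_{\preccurlyeq})$}
\newcommand{\Ind}{$(\mathrm{P}^{\ast}_{\preccurlyeq})$}
\newcommand{\STQ}{\oplus_{\mathrm{STQ}}}

\title{The Memory Cost of the Iterated Levi Identity}
\author{Claude}
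\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The `New Levi Identity' of Nayak \emph{et al} requires revision by $A$ to yield the same plausibility ordering as contraction by $\neg A$ followed by expansion by $A$. Chandler and Booth have shown that natural, restrained and lexicographic revision can all be decomposed in this way. Other Darwiche--Pearl operators cannot, so long as belief states are mere total preorders. We ask how much more a state has to record for the decomposition to become available. We work in propositional languages with finitely many atoms, and require contraction to satisfy the postulates of AGM and of Chopra \emph{et al}. We show that every Darwiche--Pearl operator on total preorders extends to one that satisfies the identity and uses at most seven states per preorder, whatever the size of the language. In every sufficiently large language, some operator needs at least five, so that the worst-case cost is then exactly three bits. With $n$ atoms, the cost rises to exactly $n+1$ bits if admissible operators must receive admissible extensions (for $n\geq 5$), or if expansion must be fixed independently of the revision operator (for $n\geq 2$).
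\end{abstract}

\section{Introduction}

In the theory of single-step belief change, every revision can be carried out in two stages: one gives up the negation of the input and then adds the input. This is the Levi Identity \cite{Levi}. Its standing is much less clear in the iterated case, where the two stages must reproduce the agent's whole posterior ordering of worlds.

Nayak \emph{et al} \cite{Nayak} proposed an iterated version, the `New Levi Identity'. Chandler \& Booth \cite{CB19} determined which contraction operators satisfy it together with one of the three `elementary' revision operators: natural \cite{Boutilier}, restrained \cite{BM06} and lexicographic \cite{NPP} (see also \cite{CB22}). They also observed that a contraction satisfying the postulates of Chopra \emph{et al} \cite{Chopra}, followed by an expansion satisfying those of Darwiche \& Pearl \cite{DP} (henceforth `DP'), always amounts to a DP revision. On the negative side, Konieczny \& Pino P\'erez \cite{KPP} argued that DP revision operators outnumber the corresponding contraction operators, and so cannot be defined from them. More recently, Sauerwald \& Thimm \cite{ST}, using the framework of \cite{SKP}, exhibited spaces of belief states that support AGM revision but no AGM contraction at all.

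These negative results hold the space of states fixed. But it is open to a defender of the identity to reply that the space is too small. The state reached halfway through a revision may record more than an ordering, and there are independent grounds for distinguishing states from orderings \cite{BC17}. This suggests a quantitative converse to Chandler \& Booth's observation, which does not appear to have been considered:
\begin{quote}
How much information, over and above an ordering of worlds, must a state carry if a given DP revision operator is to be a contraction followed by an expansion?
\end{quote}
One would expect the answer to grow with the language. Contraction erases the former position of the best $A$-worlds, expansion must choose a new position for the best $\neg A$-worlds, and the number of possibilities for each is unbounded. Our main result is that three bits nevertheless suffice in every finite language, and that two do not suffice in large ones.

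We proceed as follows. Section~\ref{s:prelim} recalls the postulates, and Section~\ref{s:ext} makes the question precise. Sections~\ref{ss:upper} and~\ref{ss:lower} give the upper and lower bounds. Section~\ref{ss:adm} shows that no constant bound survives if the postulate of Independence is to be preserved. Section~\ref{s:red} finds the exact cost of a reduction of revision to contraction, which is also unbounded. Section~\ref{s:concl} lists some open problems. All proofs are collected in an appendix.

\section{Preliminaries}\label{s:prelim}

We fix a propositional language with $n\geq 2$ atoms. Its set of worlds is $W$, so that $|W|=2^n$, and $\mods{A}$ is the set of models of $A$. We identify equivalent sentences. Throughout, $A$ is consistent; contraction by a tautology is taken to change nothing and will be ignored.

\subsection{Single-step change}

Each belief state $\Psi$ comes with a total preorder (`TPO') $\pl_\Psi$ on $W$, whose minimal worlds are the models of its belief set $[\Psi]$. Distinct states may share a TPO. Revision $\ast$ and contraction $\div$ take a state and a sentence to a state. We impose the AGM postulates \cite{AGM} in their semantic form \cite{KM}:
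\begin{align*}
\min(\pl_{\Psi\ast A},W)&=\min(\pl_\Psi,\mods{A}),\\
\min(\pl_{\Psi\div\neg A},W)&=\min(\pl_\Psi,W)\cup\min(\pl_\Psi,\mods{A}).
\end{align*}
The single-step Levi and Harper identities follow from these.

\subsection{Iterated change}

For TPOs $\pl$ and $\pl'$, write ${\pl}\leq_A{\pl'}$ when the two agree on $\mods{A}$, agree on $\mods{\neg A}$, and are such that, for all $x\in\mods{A}$ and $y\in\mods{\neg A}$, $x\prec y$ implies $x\prec' y$ and $x\pl y$ implies $x\pl' y$. The four DP postulates and the four postulates of Chopra \emph{et al} can then be condensed into:
\begin{tabbing}
\hspace{1em}\=\hspace{5em}\=\kill
\>\DP\> ${\pl_\Psi}\leq_A{\pl_{\Psi\ast A}}$\\[0.1cm]
\>\Ch\> ${\pl_\Psi}\leq_A{\pl_{\Psi\div\neg A}}$
\end{tabbing}
From here on, a \emph{revision operator} is one that satisfies AGM and \DP, and a \emph{contraction operator} is one that satisfies AGM and \Ch. A revision operator is \emph{admissible} \cite{BM06} if it also satisfies Independence \cite{JT}:
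\begin{tabbing}
\hspace{1em}\=\hspace{5em}\=\kill
\>\Ind\> If $x\in\mods{A}$, $y\in\mods{\neg A}$ and $x\pl_\Psi y$, then $x\prec_{\Psi\ast A}y$
\end{tabbing}
Like \cite{CB19,Nayak}, and until Section~\ref{s:red}, we take expansion by a sentence consistent with one's beliefs to coincide with revision by it. The New Levi Identity then reads:
\begin{tabbing}
\hspace{1em}\=\hspace{5em}\=\kill
\>\NLI\> ${\pl_{\Psi\ast A}}={\pl_{(\Psi\div\neg A)\ast A}}$
\end{tabbing}
Together with \Ch\ and \DP, it places the contracted ordering between the prior and the posterior:
\begin{equation}\label{e:between}
{\pl_\Psi}\;\leq_A\;{\pl_{\Psi\div\neg A}}\;\leq_A\;{\pl_{\Psi\ast A}}.
\end{equation}
The second inequality is the requirement, introduced in \cite{CB19}, that contraction by $\neg A$ be a `mild' revision by $A$. By Theorem~2 of that paper, it is also sufficient for \NLI\ when $\ast$ is elementary.

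Extensions of the Harper Identity compute the middle term of \eqref{e:between} from the outer two \cite{BC16}. We call any function $\oplus$ taking a sentence and two TPOs to a TPO a \emph{combination rule}. The operators $\ast$ and $\div$ \emph{obey} $\oplus$ if ${\pl_{\Psi\div\neg A}}=\oplus(A,\pl_\Psi,\pl_{\Psi\ast A})$ for all $\Psi$ and $A$. One example is natural contraction, which adds the minimal $A$-worlds to the lowest level of the prior and changes nothing else. Another is the combinator $\STQ$ of \cite{BC16}. Each successive level of its output consists of those worlds that are minimal, in at least one of the two TPOs, among the worlds not yet placed.

\section{Levi extensions}\label{s:ext}

We want to add states without altering the way in which the original ones are revised.

\begin{dfn}
A \emph{revision system} is a set of states, in which every TPO on $W$ is represented, together with a revision operator on it. The \emph{width} of a set of states is the largest number of its members that share a TPO.
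\end{dfn}

\begin{dfn}
A \emph{Levi extension} of a revision system $\langle S,\ast\rangle$ is a revision system on a set $S'\supseteq S$, whose TPOs and revision operator are the given ones on $S$, together with a contraction operator on $S'$, such that \NLI\ holds at every state of $S'$.
\end{dfn}

A system of width $1$ is simply a DP operator on TPOs. In a set of width $r$, a state is specified by its TPO and $\lceil\log_2 r\rceil$ further bits, and we call this number of bits the \emph{cost} of the set.

To reason about extensions, we encode TPOs as words. Fix a contingent $A$, a TPO on $\mods{A}$ with $p$ levels and a TPO on $\mods{\neg A}$ with $q$ levels. Neither revision by $A$ nor contraction by $\neg A$ alters these two restrictions. A TPO on $W$ that has them is determined by listing its levels from the most plausible onwards, writing $a$ for a level of $A$-worlds, $b$ for a level of $\neg A$-worlds and $d$ for a level with both kinds. Let $\D(p,q)$ be the set of resulting words, with the order $\leq$ induced by $\leq_A$. We speak of $a$-words, $b$-words and $d$-words according to the first letter. Thus $\neg A$ is believed just in case the word is a $b$-word. Revision by $A$ leads to an $a$-word, and lexicographic revision leads to the greatest word, $a^pb^q$. Contraction by $\neg A$ leads from a $b$-word or a $d$-word to a $d$-word.

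\begin{exa}
Consider an agent who revises naturally when the input is consistent with her beliefs, and lexicographically when it is not. The set $\D(2,1)$ is the chain $baa<da<aba<ad<aab$. She revises $baa$ to $aab$ and $da$ to $aba$. But contraction must take $baa$ to the only $d$-word, $da$. So her operator has no Levi extension of width~$1$.
\end{exa}

We can also draw a word $u$ as a path from $(0,0)$ to $(p,q)$, with steps $a=(1,0)$, $b=(0,1)$ and $d=(1,1)$. Its \emph{height} $h_u$ is the function on $[0,p+q]$ that gives the second coordinate minus the first in terms of their sum. These are the Delannoy paths, whose lattice structure is known \cite{ALS}. For a $d$-word $m$, let $k(m)$ be the length of the run of $b$'s that immediately follows the initial $d$, and let $l(m)$ be the same for $a$'s.

\begin{restatable}{prop}{Words}\label{p:words}
\begin{enumerate}
\item[(i)] $\D(p,q)$ is a distributive lattice, in which $u\leq v$ iff $h_u\geq h_v$ everywhere. Interchanging $a$ and $b$ reverses the order.
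\item[(ii)] If $u\leq v$ in $\D(p,q)$ and $t\leq t'$ in $\D(p',q')$, then the words between $ut$ and $vt'$ are exactly the words $mt''$ with $u\leq m\leq v$ and $t\leq t''\leq t'$.
\item[(iii)] Above each $b$-word $u$ there is a least $d$-word $u\up$, its natural contraction. Below each $a$-word $v$ there is a greatest $d$-word $v\dn$. If $u\leq v$, then $u\up\leq v\dn$.
\item[(iv)] For each $d$-word $m$, exactly $2k(m)+1$ $b$-words $u$ have $u\up=m$, and exactly $2l(m)+1$ $a$-words $v$ have $v\dn=m$. The function $k$ is order-reversing.
\end{enumerate}
\end{restatable}

There are thus two obvious ways of decomposing a revision from $u$ to $v$. One can contract to $u\up$ and record which prior one came from, or contract to $v\dn$ and record which posterior one is heading for. Either record can take as many as $2|W|-3$ values.

\section{The cost of the New Levi Identity}

\subsection{Three bits suffice}\label{ss:upper}

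The dependence on $W$ can be removed altogether, even for systems that already distinguish states from TPOs.

\begin{restatable}{thm}{Upper}\label{t:upper}
Every revision system of finite width $r$ has a Levi extension of width at most $7r$. It can be chosen so that $\Psi\ast A=(\Psi\div\neg A)\ast A$ holds as an identity of states, $\Psi\div\neg A=\Psi$ whenever $\neg A\notin[\Psi]$, and the operators obey a combination rule that does not depend on the system.
\end{restatable}

The idea is to let the two paths settle which of them gets recorded. The prior sets out above the diagonal and the posterior below it. They end at the same point, so at least one of them crosses the diagonal or ends on it. Up to the first such moment, the diagonal separates them. The path in question can therefore be moved towards the diagonal along this initial stretch without violating \eqref{e:between}. A matching argument shows that this freedom is enough to encode the path, up to six possibilities, in the contracted TPO itself.

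The choice of rule matters. Neither of the two rules mentioned earlier would do:

\begin{restatable}{prop}{Named}\label{p:named}
If $n\geq5$, there is a revision system of width $1$ such that every Levi extension of it that obeys either natural contraction or $\STQ$ costs at least $n+1$ bits.
\end{restatable}

\subsection{Two bits do not}\label{ss:lower}

No fixed combination rule brings the cost below three bits, even with as few as three atoms. In large languages, the same is true when the contraction operator may be tailored to the whole of the revision operator.

\begin{restatable}{thm}{Lower}\label{t:lower}
\begin{enumerate}
\item[(a)] If $n\geq3$, then for every combination rule there is a revision system of width $1$ such that every Levi extension of it that obeys the rule has width at least $5$.
\item[(b)] For all sufficiently large $n$, there is a revision system of width $1$ all of whose Levi extensions have width at least $5$.
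\end{enumerate}
\end{restatable}

The operator in (b) acts on words alone, and so satisfies the Neutrality condition of \cite{CB19}. It is obtained by a probabilistic argument, and the value of $n$ that the argument requires is enormous. Theorems~\ref{t:upper} and~\ref{t:lower} together answer our question:

\begin{cor}
For all sufficiently large $n$, the least number of bits that suffices to give every DP operator on TPOs a Levi extension is exactly three.
\end{cor}

\subsection{Admissible revision}\label{ss:adm}

Theorem~\ref{t:upper} covers admissible operators, but it does not promise that \Ind\ holds at the added states. It cannot be made to do so.

\begin{restatable}{thm}{Adm}\label{t:adm}
Every admissible revision system of width $1$ has an admissible Levi extension of width at most $2^{n+1}-2$. If $n\geq5$, some such system has none of width less than $2^{n+1}-4n-4$. So for $n\geq5$ the worst-case cost of an admissible Levi extension is exactly $n+1$ bits.
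\end{restatable}

The reason is that \Ind\ allows a revision to create a tie between an $A$-world and a $\neg A$-world, but not to leave one in place. A tie that is wanted in the posterior must therefore not be created at the contraction stage. This can take away all the freedom on which Theorem~\ref{t:upper} relies.

\section{What would a reduction to contraction cost?}\label{s:red}

The identity \NLI\ does not define revision from contraction, since the expansion step varies with $\ast$. Chandler \& Booth contrast it with `reductive' proposals, in which a fixed operation, such as rational closure, is applied to the contracted state and the input. The counting argument of \cite{KPP} tells against any such proposal that uses TPOs as states and aims to cover all DP operators. We can again ask how far short TPOs fall.

\begin{dfn}
A \emph{reduction scheme} consists of a set of states $S$, containing one distinguished state for each TPO, and an operation $+$ that returns a TPO for each $\Psi\in S$ and each $A$ with $\neg A\notin[\Psi]$. It is required that, for every revision operator $\ast$ on the distinguished states, there be a contraction operator $\div$ on $S$ with ${\pl_{\Psi\ast A}}=(\Psi\div\neg A)+A$ for all distinguished $\Psi$ and all $A$.
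\end{dfn}

\begin{restatable}{prop}{Red}\label{p:red}
The least width of a reduction scheme is $2^{n+1}-3$. Its cost is $n+1$ bits.
\end{restatable}

So the two readings of the iterated Levi Identity differ in a measurable way. Decomposing an arbitrary DP operator takes a bounded amount of memory, whereas reducing all of them to contraction takes one more bit for each new atom.

\section{Conclusions and further work}\label{s:concl}

In a finite language, \NLI\ excludes no DP operator on TPOs, provided that states may carry three bits besides their ordering. In large languages, two bits are not enough. The cost becomes unbounded if we insist on $\STQ$, on admissibility, or on a reductive reading of the identity.

We have determined the cost in bits but not the exact width: the least bound valid for all finite languages is $5$, $6$ or $7$, and we do not know which. Two further problems suggest themselves. First, the rule of Theorem~\ref{t:upper} comes from Hall's theorem, and we do not know whether there is one of the same cost that is computable in time polynomial in $|W|$. Second, one could ask for the cost of preserving postulates other than \Ind, such as those that characterise the proper ordinal interval operators of \cite{BC18}.

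\section*{Appendix}

When we specify a system of width $1$ by listing some of its revisions, all the others are understood to be lexicographic.

\Words*

\begin{proof}[Proof of Proposition~\ref{p:words}]
For $1\leq i\leq p$, let $e_i(u)$ be twice the number of $\neg A$-levels strictly below the $i$th $A$-level, plus one if some $\neg A$-level is tied with it. Then $e$ is a bijection from $\D(p,q)$ onto the weakly increasing sequences in $\{0,\dots,2q\}^p$ in which no odd value is repeated. Moreover, $u\leq v$ iff $e(v)\leq e(u)$ coordinatewise.

\textbf{(i)} These sequences are closed under coordinatewise maximum. For if the maximum of two of them had the same odd value at $i$ and $i+1$, the one attaining it at $i$ would also attain it at $i+1$. The case of the minimum is similar, so the lattice is distributive. Next, $e_i(u)$ is twice the second coordinate of the path where its first coordinate is $i-\frac12$. So $u\leq v$ iff the path of $v$ never passes above that of $u$, that is, iff $h_v\leq h_u$. Interchanging $a$ and $b$ negates heights.

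\textbf{(ii)} A path lying between two paths through $(p,q)$ also passes through $(p,q)$. Now compare heights on either side of that point.

\textbf{(iii)} A word starts with $a$, $d$ or $b$ according as $e_1$ is $0$, $1$ or at least $2$. So $u\up$ is obtained by resetting $e_1(u)$ to $1$, which is natural contraction. The existence of $v\dn$ follows by interchanging $a$ and $b$. If $u\leq v$, then $e(v)\leq e(u\up)$, as $e_1(v)=0$. Hence $u\up\leq v$, and so $u\up\leq v\dn$.

\textbf{(iv)} Either $e_2(m)\in\{2k(m)+2,\,2k(m)+3\}$, or else $p=1$ and $q=k(m)+1$. So $k$ is order-reversing, and the values of $e_1$ that turn $m$ into a $b$-word are $2,\dots,2k(m)+2$. The claim about $l$ follows by symmetry.
\end{proof}

\Upper*

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We use three lemmas. Let $\Sigma_j=\{s\in\D(j,j): s\leq d^j\}$ be the set of paths to $(j,j)$ whose height is never negative. Its size $R_j$ is the $j$th large Schr\"oder number. These numbers begin $R_0=1$, $R_1=2$, $R_2=6$, $R_3=22$, and for $j\geq2$ they satisfy the classical recurrence (see \cite{FZ})
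\[
(j+1)R_j=3(2j-1)R_{j-1}-(j-2)R_{j-2}.
\]
Put $\rho=3+2\sqrt2$, so that $\rho+1/\rho=6$. Then $R_j\leq\rho R_{j-1}$ for all $j\geq1$. This is clear for $j=1$, and the inductive step is
\[
(j+1)R_j/R_{j-1}\;\leq\;6j-3-(j-2)/\rho\;=\;j\rho-3+2/\rho\;<\;(j+1)\rho.
\]

\begin{lem}\label{l:match}
For each $j\geq1$ there is a map $\sigma$ from the $b$-words of $\Sigma_j$ to its $d$-words such that $s\leq\sigma(s)$ for all $s$, every $d$-word has at most five preimages, and $d^j$ has at most one.
\end{lem}

Give $d^j$ one place and every other $d$-word of $\Sigma_j$ five places. By Hall's theorem \cite{LP}, it suffices to show that every nonempty set $B$ of $b$-words of $\Sigma_j$ has at least $|B|$ places available to it. Let $U$ be the set of $d$-words of $\Sigma_j$ that lie above some member of $B$. It is upward closed and contains $d^j$, so it offers $5|U|-4$ places. Also $s\up\in U$ for each $s\in B$. By Proposition~\ref{p:words}(iv), it is therefore enough to prove that
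\begin{equation}\label{e:hall}
\sum_{m\in U}(2k(m)+1)\leq5|U|-4.
\end{equation}
There are two cases.
\begin{itemize}
\item[\textbf{(a)}] $k(m)\leq2$ for all $m\in U$: Each term is at most $5$ and the term for $d^j$ is $1$, so \eqref{e:hall} holds.

\item[\textbf{(b)}] $k(m)\geq3$ for some $m\in U$: Then $j\geq4$, and comparison of heights gives $m\leq d\,s\,d^{j-4}$ for every $s\in\Sigma_3$. Hence $|U|\geq22$. The $d$-words of $\Sigma_j$ form a distributive lattice, isomorphic to $\Sigma_{j-1}$. On it, $2k+1$ is order-reversing, and its sum is the number $R_j-R_{j-1}$ of $b$-words of $\Sigma_j$. Its mean is thus at most $\rho-1=2+2\sqrt2$. By the FKG inequality \cite{FKG}, the mean of an order-reversing function on a nonempty upward closed subset of a finite distributive lattice is at most its mean on the whole lattice. So the left side of \eqref{e:hall} is at most
\[
5|U|-(3-2\sqrt2)|U|\;\leq\;5|U|-22(3-2\sqrt2)\;<\;5|U|-3.
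\]
Since it is an integer, \eqref{e:hall} follows.
\end{itemize}
This proves Lemma~\ref{l:match}. We now use it to choose the contracted word.

\begin{lem}\label{l:route}
For all $p,q\geq1$, one can assign to each $b$-word $u$ and $a$-word $v\geq u$ in $\D(p,q)$ a $d$-word $\mu(u,v)$ between them, and to each $d$-word $m$ a set $C_m$ of at most six words, so that $\mu(u,v)=m$ implies $u\in C_m$ or $v\in C_m$.
\end{lem}

Say that a word has \emph{upper head} $s$, of \emph{size} $j$, if it is of the form $st$, where $s\in\Sigma_j$ and $t$ is empty or starts with $a$. The upper head is unique if it exists: it ends where the height is first about to become negative or, if that never happens, at the end of the word. It exists iff the height is somewhere negative or ends at $0$. \emph{Lower heads} are defined by interchanging $a$ and $b$.

For a $b$-word $u=st$ with upper head $s$, put $\varphi(u)=\sigma(s)t$. This is a $d$-word above $u$, and its upper head is $\sigma(s)$. By uniqueness of heads and Lemma~\ref{l:match}, a $d$-word has at most five preimages under $\varphi$, and at most one if its upper head is a power of $d$. Symmetrically, we obtain a $d$-word $\psi(v)\leq v$ for each $a$-word $v$ that has a lower head, with the same bounds in terms of lower heads.

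Let $C_m=\varphi^{-1}(m)\cup\psi^{-1}(m)$. If the first letter of $m$ other than $d$ is $a$, then its upper head is a power of $d$. If that letter is $b$, then its lower head is. If there is no such letter, both are. In each case, $|C_m|\leq6$.

Now take $u\leq v$. Let $j$ be the size of the upper head of $u$ and $j'$ that of the lower head of $v$, with a missing head counted as infinite. Both heights end at $q-p$, so at least one of $j,j'$ is finite. If $j\leq j'$, put $\mu(u,v)=\varphi(u)$. On $[0,2j]$ we have $h_{\varphi(u)}\geq0\geq h_v$, and from then on $h_{\varphi(u)}=h_u\geq h_v$. So $u\leq\mu(u,v)\leq v$. If $j'<j$, put $\mu(u,v)=\psi(v)$ and argue symmetrically. This proves Lemma~\ref{l:route}.

\begin{lem}\label{l:extend}
Suppose that, for all $p,q\geq1$ with $p+q\leq|W|$, we have $\mu$ and sets $C_m$ as in Lemma~\ref{l:route}, but with the bound $|C_m|\leq c$. Then every revision system $\langle S,\ast\rangle$ of width $r$ has a Levi extension of width at most $(c+1)r$, with the further properties listed in the theorem.
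\end{lem}

For $\Psi\in S$ with $\neg A\in[\Psi]$, let $u$ and $v$ be the words of $\Psi$ and $\Psi\ast A$. Let $T(\Psi,A)$ be the TPO that has word $\mu(u,v)$ and the same restrictions to $\mods{A}$ and $\mods{\neg A}$ as $\pl_\Psi$. For each TPO $T$ and each $A$, fix an enumeration of
\[
O(T,A)=\{\Psi\ast A:\ \Psi\in S,\ \neg A\in[\Psi],\ T(\Psi,A)=T\}.
\]
This set is empty unless the word of $T$ is a $d$-word $m$. In that case, each $b$-word in $C_m$ accounts for at most $r$ priors $\Psi$, and each $a$-word in $C_m$ for at most $r$ posteriors $\Psi\ast A$. So $|O(T,A)|\leq cr$.

For each $T$, choose $\Psi_T\in S$ with TPO $T$, and add new states $(T,1),\dots,(T,cr)$ with TPO $T$. The same new states serve for all inputs. Let $(T,i)\ast A$ be the $i$th member of $O(T,A)$ if there is one, and $\Psi_T\ast A$ otherwise. This satisfies AGM and \DP, because $v$ is an $a$-word and $\mu(u,v)\leq v$. Define contraction as follows:
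\begin{itemize}
\item[\textbf{(a)}] A state in which $\neg A$ is not believed is unchanged by contraction by $\neg A$.
\item[\textbf{(b)}] If $\Psi\in S$ and $\neg A\in[\Psi]$, then $\Psi\div\neg A=(T,i)$, where $T=T(\Psi,A)$ and $\Psi\ast A$ is the $i$th member of $O(T,A)$.
\item[\textbf{(c)}] If $\neg A$ is believed in $(T,i)$, then $(T,i)\div\neg A=\Psi_T\div\neg A$.
\end{itemize}
This satisfies AGM and \Ch, because $\mu(u,v)$ is a $d$-word above $u$. The identity $\Psi\ast A=(\Psi\div\neg A)\ast A$ is immediate in cases (a) and (b). In case (c), $O(T,A)$ is empty, so $(T,i)\ast A=\Psi_T\ast A$ and the identity follows from (b). Finally, the operators obey the rule that applies $\mu$ when the prior is a $b$-word and returns the prior otherwise.

This proves Lemma~\ref{l:extend}, and the theorem is the case $c=6$.
\end{proof}

\Named*

\begin{proof}[Proof of Proposition~\ref{p:named}]
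Let $N=n+1$, $j=2^n-2N-2$ and $m=d\,b^jd^N$. Here $p+q=2^n$, so we can fix an $A$ and restrictions for which $m$ is the word of a TPO. Consider the $2j+2$ priors consisting of $m$ and the $b$-words $u$ with $u\up=m$. As $2j+2\leq2^N$, we can revise them to distinct words of the form $ab\,b^jt_1\cdots t_N$ with each $t_i\in\{d,ab\}$. All of these lie above $m$.

Natural contraction takes each of these priors to $m$. So does $\STQ$. Its first level consists of the best $A$-worlds and the best $\neg A$-worlds. Once these are removed, the prior is $b^jd^N$ and the posterior is $b^jt_1\cdots t_N$, and at each later stage the minimal remaining worlds of the posterior are among those of the prior. By \NLI, the contracted states have distinct revisions by $A$. So at least $2j+2=2^{n+1}-4n-6$ states share a TPO, and this exceeds $2^n$ when $n\geq5$.
\end{proof}

\Lower*

\begin{proof}[Proof of Theorem~\ref{t:lower}]
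Both parts rest on a count in $\D(3,5)$. Let $P$, $M$ and $Q$ be its sets of $b$-words, $d$-words and $a$-words. Then
\[
|P|=|\D(3,4)|=129,\qquad |M|=|\D(2,4)|=41,\qquad |Q|=|\D(2,5)|=61.
\]
List $M$ as $m_1,\dots,m_{41}$, in such a way that every word comes after all those strictly above it. In particular, $m_1=daabbbb$ is the greatest element of $M$.

Let $C=(C_m)_{m\in M}$ be a family of subsets of $P\cup Q$, and let $0\leq g\leq41$. Call $C$ \emph{$g$-open} if, for each $j\leq g$, some $v\in Q$ with $v\geq m_j$ belongs to no $C_m$ with $m\geq m_j$. Such a $v$ is a \emph{witness} for $m_j$. Being $g$-open depends only on the sets $C_m\cap Q$, and every family is $0$-open. Write $P_g=\{u\in P: u\up\in\{m_1,\dots,m_g\}\}$.

\begin{lem}\label{l:drift}
Suppose that $|C_m|\leq3$ for all $m\in M$, and that each $u\in P_g$ belongs to some $C_m$ with $m\geq u\up$. Then $g<41$ and $C$ is $(g+1)$-open.
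\end{lem}

If $g=41$, the sets $C_m$ cover $P$, which is impossible as $129>3\cdot41$. So $g<41$. Suppose that $m_j$ has no witness, where $j\leq g+1$, and let $U=\{m\in M:m\geq m_j\}$. Then $\bigcup_{m\in U}C_m$ contains every $v\in Q$ with $v\dn\in U$. Since $U\setminus\{m_j\}\subseteq\{m_1,\dots,m_g\}$, it also contains every $u\in P$ with $u\up\in U\setminus\{m_j\}$. But it has at most $3|U|$ members. Writing $\varepsilon(m)=(2k(m)+1)+(2l(m)+1)-3$, we obtain from Proposition~\ref{p:words}(iv) that
\begin{equation}\label{e:excess}
\sum_{m\in U}\varepsilon(m)\leq2k(m_j)+1.
\end{equation}
Now $\varepsilon$ is $-1$ on words of the form $ddt$ and positive on the rest of $M$. If $ddt\in U$, then $dabt\in U$, and $\varepsilon(dabt)=1$. Cancel these pairs. The remaining terms are positive and include $\varepsilon(m_1)=3$. If $k(m_j)\geq1$, they also include the further term $\varepsilon(m_j)=2k(m_j)-1$. Either way, the sum is at least $2k(m_j)+2$, contrary to \eqref{e:excess}. This proves Lemma~\ref{l:drift}.

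\medskip\noindent\textbf{Regarding (a):} As $|W|\geq8$, we can fix an $A$ and restrictions with $p=3$ and $q=5$. For $u\in P$ and $v\in Q$ with $u\leq v$, let $\mu(u,v)$ be the output of the given rule. We may assume that it is always a $d$-word between $u$ and $v$. Otherwise, a system that revises $u$ to $v$ has no Levi extension obeying the rule. For $m\in M$, let $G_m$ be the bipartite graph whose edges are the pairs $(u,v)$ with $\mu(u,v)=m$.

Suppose that no $G_m$ has four disjoint edges. By K\H{o}nig's theorem \cite{LP}, each $G_m$ then has a set $C_m$ of at most three vertices that meets all its edges. Assume that $C$ is $g$-open. For $u\in P_g$, take a witness $v$ for $u\up$ and put $m=\mu(u,v)$. Then $m\geq u\up$, so $v\notin C_m$, and hence $u\in C_m$. By Lemma~\ref{l:drift}, $g<41$ and $C$ is $(g+1)$-open. Starting from $g=0$, we reach a contradiction at $g=41$.

So some $G_m$ has four disjoint edges $(u,v)$. Revise each of these $u$ to the corresponding $v$, and revise $m$ to a fifth $a$-word above it. One exists, because five $a$-words lie above $m_1$. In a Levi extension that obeys the rule, the four contracted states and the original state with word $m$ share a TPO and have five different revisions by $A$.

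\medskip\noindent\textbf{Regarding (b):} The contraction operator can now adapt to $\ast$, so we cannot choose witnesses after inspecting it. Instead we use many copies of $\D(3,5)$, arranged in layers, and guess the witnesses at random.

\emph{The operator.} Put $\delta_0=1$ and $\delta_{g+1}=\frac13(\delta_g/61)^{129}$ for $0\leq g\leq41$. Fix an integer $c\geq129^2/\delta_{42}$, and let $N$ be large. For $0\leq g\leq42$, \emph{layer} $g$ is the collection of subsets of $\{1,\dots,N\}$ of size $c+g$. For $I\subseteq\{1,\dots,N\}$, let $t_I$ be the concatenation of $N$ blocks, of which the $i$th is $d$ if $i\in I$ and $ab$ otherwise.

For each $I$ in layers $1$ to $42$ and each $u\in P$, choose $i(I,u)\in I$ and $v(I,u)\in\{v\in Q:v\geq u\}$, all uniformly and independently. Let $J(I,u)=I\setminus\{i(I,u)\}$, which lies in the preceding layer. Our operator revises the word $u\,t_I$ to
\[
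f(I,u)=v(I,u)\,t_{J(I,u)}.
\]
This is an $a$-word above $u\,t_I$, so we have a revision system of width $1$. It is not the greatest word of $\D(3+N,5+N)$, since it has a $\neg A$-level strictly below an $A$-level.

\emph{Fixing the choices.} A \emph{type} is a family $(C_m)_{m\in M}$ of subsets of $Q$, so there are $2^{41\cdot61}$ types. Let $g\leq41$, and suppose that a type $C^J$ is assigned to each $J$ in layer $g$. Call a set $I$ in layer $g+1$ \emph{successful} for this assignment if:
\begin{itemize}
\item[(1)] the $129$ sets $J(I,u)$, for $u\in P$, are distinct; and
\item[(2)] for all $u\in P_g$ and all $m\in M$ with $m\geq u\up$, we have $v(I,u)\notin C^{J(I,u)}_m$.
\end{itemize}

\begin{lem}\label{l:random}
For sufficiently large $N$, the choices can be made so that the following holds for all $g\leq41$ and all assignments of types to layer $g$. If a proportion at least $\delta_g$ of layer $g$ receives $g$-open types, then a proportion at least $\delta_{g+1}$ of layer $g+1$ is successful.
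\end{lem}

Fix $g$ and such an assignment. For $I$ in layer $g+1$, let $\theta_I$ be the proportion of $i\in I$ for which $C^{I\setminus\{i\}}$ is $g$-open. By double counting, the mean of $\theta_I$ is at least $\delta_g$. For each $u\in P_g$, with probability at least $\theta_I/61$, the type $C^{J(I,u)}$ is $g$-open and $v(I,u)$ is a witness for $u\up$ in it. So (2) holds with probability at least $(\theta_I/61)^{129}$, while (1) fails with probability at most $129^2/c\leq\delta_{g+1}$. By convexity, the expected proportion of successful sets is at least
\[
(\delta_g/61)^{129}-\delta_{g+1}=2\delta_{g+1}.
\]
Different sets $I$ are successful independently. By Hoeffding's inequality \cite{Hoeffding}, the proportion falls below $\delta_{g+1}$ with probability at most $\exp\bigl(-2\delta_{g+1}^2\binom{N}{c+g+1}\bigr)$. The probability that this happens for some $g$ and some assignment is therefore at most
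\[
\sum_{g=0}^{41}2^{\,41\cdot61\binom{N}{c+g}}\exp\Bigl(-2\delta_{g+1}^2\tbinom{N}{c+g+1}\Bigr).
\]
Since $\binom{N}{c+g+1}/\binom{N}{c+g}\to\infty$ as $N\to\infty$, the sum tends to $0$. This proves Lemma~\ref{l:random}.

\emph{The contradiction.} Fix $N$ and the choices as in the lemma, and let $2^n\geq8+2N$. Fix an $A$ and restrictions with $p=3+N$ and $q=5+N$. Suppose that our system has a Levi extension of width at most $4$. Say that a word other than $a^pb^q$ is \emph{stored} at a $d$-word $z$ if it is the word of $\Psi\ast A$ for some state $\Psi$ with word $z$. The original state with word $z$ is revised to $a^pb^q$, so at most three words are stored at $z$. Assign types to all layers by
\[
C^J_m=\{v\in Q: v\,t_J\text{ is stored at }m\,t_J\}.
\]

Let $I$ be a successful set in layer $g+1$. We claim that $g<41$ and that $C^I$ is $(g+1)$-open. Put
\[
\widehat C_m=C^I_m\cup\{u\in P: f(I,u)\text{ is stored at }m\,t_I\}.
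\]
By (1), the words $f(I,u)$ are distinct. None is of the form $v\,t_I$ with $v\in Q$, since $J(I,u)\neq I$. Hence $|\widehat C_m|\leq3$.

Now take $u\in P_g$, and contract the original state with word $u\,t_I$ by $\neg A$. By \eqref{e:between}, the result has a $d$-word between $u\,t_I$ and $f(I,u)$, and by \NLI, $f(I,u)$ is stored there. No word lies strictly between $d$ and $ab$. So, by Proposition~\ref{p:words}(ii), this $d$-word is either $m\,t_I$ or $m\,t_{J(I,u)}$, for some $m\in M$ with $m\geq u\up$. The second alternative would put $v(I,u)$ in $C^{J(I,u)}_m$, contrary to (2). Therefore $u\in\widehat C_m$. Lemma~\ref{l:drift} now applies to $\widehat C$, and the claim follows because $\widehat C_m\cap Q=C^I_m$.

Every type in layer $0$ is $0$-open. By induction, Lemma~\ref{l:random} and the claim show that, for each $g\leq41$, a proportion at least $\delta_g$ of layer $g$ has $g$-open types. A last application of Lemma~\ref{l:random} gives a successful set in layer $42$, which contradicts the claim.
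\end{proof}

\Adm*

\begin{proof}[Proof of Theorem~\ref{t:adm}]
\textbf{Upper bound:} Apply Lemma~\ref{l:extend} with $\mu(u,v)=u\up$ and $C_m=\{u:u\up=m\}$. Here $|C_m|\leq2q-1\leq2|W|-3$, so the width is at most $2^{n+1}-2$. It remains to check \Ind\ at a new state $(T,i)$. Either this state is revised by $A$ just as $\Psi_T$ is, or it is revised to some $\Psi\ast A$, where $T$ is the natural contraction of $\pl_\Psi$. Only the second case needs argument. Let $x\in\mods{A}$ be at least as plausible as $y\in\mods{\neg A}$ according to $T$. If $x$ is a minimal $A$-world, then $x\prec_{\Psi\ast A}y$ by AGM. If not, then $x\pl_\Psi y$, and the same conclusion follows from \Ind\ at $\Psi$.

\textbf{Lower bound:} Let $N=n+1$, $j=2^n-2N-2$ and $m=d\,b^j(ba)^N$, and fix an $A$ and restrictions for which $m$ is the word of a TPO. Since $k(m)=j+1$, the word $m$ and the $b$-words $u$ with $u\up=m$ make up $2j+4\leq2^N$ priors. Revise them to distinct words $ab\,b^jt_1\cdots t_N$, with each $t_i\in\{ba,d\}$. These lie above $m$. In each prior, the only $A$-worlds that can be tied with $\neg A$-worlds are the minimal ones. So the system is admissible.

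Take an admissible Levi extension. The contraction of any of these priors has a $d$-word that lies between $m$ and the corresponding posterior. By Proposition~\ref{p:words}(ii), it is $d\,b^js_1\cdots s_N$ with $ba\leq s_i\leq t_i$. If $s_i=d$, then $t_i=d$, so that a tie between $A$-worlds and $\neg A$-worlds survives revision of the contracted state. This is excluded by \Ind. Hence all the contracted states have word $m$. They have distinct revisions by $A$, so the width is at least $2j+4=2^{n+1}-4n-4$. For $n\geq5$, this exceeds $2^n$.
\end{proof}

\Red*

\begin{proof}[Proof of Proposition~\ref{p:red}]
\textbf{Lower bound:} Take $q=1$ and $p=|W|-1$. The only $d$-word is $da^{p-1}$, and there are $2p-1=2^{n+1}-3$ $a$-words. Each of them is the posterior of $ba^p$ under some revision operator. Since $+$ is fixed, each requires its own state with word $da^{p-1}$.

\textbf{Upper bound:} Take states $(T,i)$ for each TPO $T$ and $1\leq i\leq2^{n+1}-3$, with $(T,1)$ distinguished. If $A$ is believed in $(T,i)$, put $(T,i)+A=T$. If $T$ has a $d$-word $m$, then there are $2l(m)+1\leq2p-1\leq2^{n+1}-3$ $a$-words $v$ with $v\dn=m$. Let $(T,i)+A$ run through all the corresponding TPOs as $i$ varies.

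Given $\ast$ and a distinguished $\Psi$, define contraction as follows. If $A\in[\Psi]$, put $\Psi\div\neg A=\Psi\ast A$. Otherwise, let $v$ be the word of $\Psi\ast A$, and let $\Psi\div\neg A$ be a state with word $v\dn$ that $+$ takes to $v$. Every other state is contracted like the distinguished state with the same TPO. By Proposition~\ref{p:words}(iii) this is a contraction operator, and it satisfies the required identity. Finally, $2^n<2^{n+1}-3<2^{n+1}$ for $n\geq2$.
\end{proof}

\end{document}
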